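# Arrow Matrix Multiplication Without Sorting: A Short Proof of the Communication Bound for Row-Compacting Decompositions

Claude

*Autonomous unpublished manuscript*

## Abstract

Gianinazzi et al. bound the cost of multiplying a sparse $n\times n$ matrix with a dense $n\times k$ matrix by $O(\alpha\log^2p+\beta nk/p)$, given an $\Omega(\log^2 p)$-compacting $b$-arrow decomposition and $p=\Theta(n/b)$ processors. We give a short proof that needs no sorting network, no scatter operations, and no aggregation from matrix to matrix. As in their analysis, compaction refers to the number of nonzero rows and columns. In their model, compaction by a factor of $2$ already yields the cost $O(\alpha\log p+\beta nk/p)$. With compaction by $\Omega(\log p)$, the same cost is attained with a constant number of messages per processor. Their definition of compaction is worded in terms of nonzero entries. Under that wording, we prove the bound for sufficiently sparse matrices and show that classical algorithms cannot attain it in general.

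## 1 Introduction

In iterated sparse-times-dense matrix multiplication (SpMM), one sparse matrix $A$ is applied many times, so it pays to reorganize $A$ in advance. Gianinazzi et al. [1] write $A$ as a sum of permuted *arrow matrices* of width $b$ that shrink by a factor $x$ from each to the next. Their main result [1, Theorem 2] states that for $x=\Omega(\log^2p)$ and $p=\Theta(n/b)$, the product with $X\in\mathbb R^{n\times k}$ has communication cost

$$O\left(\alpha\log^2p+\beta\,\frac{nk}{p}\right).\tag{1}$$

Their proof multiplies with each arrow matrix separately and then adds the results one matrix at a time. Every addition has to realize a permutation, which takes a bitonic sorting network and two phases of scatter operations.

We observe that the permutations never have to be carried out. The decomposition is needed only to split $A$ into $O(p)$ *pieces*, each involving at most $3b$ indices. Every row of $X$ then travels down a binary tree to the pieces that use it, and the partial results return along the same trees. **Lemma 1 and Theorem 1 form a complete proof of (1).** They lower the latency to $O(\alpha\log p)$ and require only $x\ge2$.

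The model of [1] measures latency along chains of dependent messages, and our trees use many independent messages. The result does not rely on this feature. For $x=\Omega(\log p)$, one pigeonhole argument bundles the trees into $O(1)$ messages per processor, sent in $O(\log p)$ single-port rounds (Theorem 2).

These statements measure a matrix by its number of nonzero rows and columns, as the analysis in [1] does. The definition in [1] counts nonzero entries instead, and Section 6 treats that version. There, (1) holds when the first arrow matrix has at most $nx^{O(1)}$ nonzeros. Without a density restriction, it is false for algorithms that form every scalar product, including the algorithm of [1].

## 2 Background

**Matrices.** A matrix $B$ has *arrow-width* at most $b$ if every nonzero $B_{uv}$ satisfies $\min(u,v)\le b$ or $|u-v|\le b$. A *$b$-arrow decomposition* is a sum

$$A=A_0+\dots+A_{l-1},\qquad A_i=P_{\pi_i}B_iP_{\pi_i}^{\top},$$

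with permutation matrices $P_{\pi_i}$ and matrices $B_i$ of arrow-width at most $b$.

**Compaction.** An index $v$ is *active* in a matrix if row $v$ or column $v$ is nonzero. Let $n_i$ be the number of active indices of $A_i$, and let

$$s=n_1+\dots+n_{l-1}.$$

For the symmetric matrices of [1], $n_i$ is the number of nonzero rows. The decomposition is *$x$-row-compacting* if $n_{i+1}\le n_i/x$ for all $i$. For $x\geq 2$, this gives $s\le n/(x-1)$.

This is the sense in which [1] uses compaction. The proof of its Theorem 2 needs the nonzero part of the dense product $B_iP_{\pi_i}^\top X$ to shrink by the compaction factor. Its Lemma 7 uses the geometric decay of the nonzero rows, and its Section 7.2 checks the theorem's hypothesis by counting nonzero rows.

**Data Layout.** As in [1], the input and output are kept in the order $\pi_0$. We number the indices in that order, so the required output $P_{\pi_0}^\top AX$ is simply $Y=AX$. Cut the indices into $t=\lceil n/b\rceil$ consecutive *blocks* $I_0,\dots,I_{t-1}$ of size $b$, the last possibly smaller, and put $I_t=\emptyset$. Each of the $p=\Theta(n/b)$ processors *owns* the rows of $X$ and $Y$ in $O(1)$ blocks. Note that $bk=\Theta(nk/p)$. Preprocessing that does not depend on $X$, including the placement of the nonzeros of $A$, is not charged.

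**The $\alpha$-$\beta$ Model.** We use the model of [1]. The latency cost is $\alpha$ times the length of the longest chain of dependent messages. The bandwidth cost is $\beta$ times the largest number of words that one processor sends and receives. In Section 5.2, we also count *rounds*, in each of which a processor sends at most one message and receives at most one.

Logarithms are binary and $p\ge2$. The hypothesis $x=\Omega(\log^2p)$ implies $x\ge2$ unless $p=O(1)$. In that case, (1) follows by doing all the work on one processor. We therefore assume $x\ge2$ throughout.

## 3 Related Work

**Arrow Decompositions.** The only earlier proof of (1) that we know is the one in [1]. Its bound for a single arrow matrix [1, Lemma 6] has a bandwidth term $\beta bk\log p$ and is derived for a block-diagonal band. We treat the full band and use no result of [1].

**Expand and Fold.** Distributing the inputs, multiplying locally, and summing the outputs is the standard pattern for parallel sparse products. The use of one binary tree per data item in Theorem 1 follows Ballard et al. [2, Lemma 4.3]. Gupta et al. [3, Section 3] combine such trees with virtual processors and schedules obtained by edge coloring. Our observation is that Lemma 1 makes this pattern sufficient for (1).

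**Message Aggregation.** Selvitopi and Aykanat [4] and Zhao and Canny [5] reduce message counts by forwarding data through a fixed topology. Our network is instead adapted to $A$, which lets us bound the size of every message. Its recursion, which halves the receivers and concentrates the data for each half, is that of Pippenger's switching networks [6]. Wang, Ngo, and Nguyen [7] give a version with shared links. Since we choose the wiring after seeing the requests, concentration reduces to counting.

**Lower Bounds.** Section 6.2 combines the cut argument of [2, Lemma 4.2] with Han's entropy inequality [8]. Dinh et al. [9] develop entropy bounds for sparse products in general.

## 4 Splitting an Arrow Decomposition

A *piece* is a matrix $C$ together with a set $S$ of at most $3b$ indices such that all nonzeros of $C$ lie in $S\times S$. We say that the piece *needs* the rows in $S$. The product $CX$ depends only on these rows of $X$ and vanishes outside these rows.

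**Lemma 1.** *In every $b$-arrow decomposition, $A_0$ is a sum of $t$ pieces with index sets $I_0\cup I_j\cup I_{j+1}$, for $0\le j<t$. The remainder $A-A_0$ is a sum of at most $1+2s/b$ pieces.*

*Proof.* A nonzero of $A_0$ either has an index in $I_0$, or its two indices lie in equal or adjacent blocks. Assign it to one set $I_0\cup I_j\cup I_{j+1}$ that contains both indices. This proves the first claim.

Deleting the inactive indices of $B_i$ increases neither positions nor distances, so the arrow-width remains at most $b$. The same argument therefore splits $A_i$ into $\lceil n_i/b\rceil$ pieces. If $n_i>b$, this number is at most $2n_i/b$.

Collect the matrices with $i\geq1$ and $n_i\le b$ into batches, closing a batch as soon as its $n_i$ add up to more than $b$. The sum of a batch has at most $2b$ active indices, so it is one piece. Every batch but the last accounts for more than $b$ of the total $s$, and the bound follows. ∎

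### 4.1 Distributed SpMM Algorithm

Place each piece on a processor. For each row $v$, fix a tree $T_v$ whose nodes reside on processors. Its root is at the owner of $v$, and every piece that needs $v$ is attached to one node on the piece's own processor. The algorithm has three steps:

1. **Expand.** Send row $v$ of $X$ down $T_v$, for every $v$.
2. **Multiply.** Compute $CX$ locally, for every piece $C$.
3. **Fold.** Add up the $v$-th rows of these products along $T_v$, from the leaves to the root.

The pieces sum to $A$, so the owner of $v$ obtains row $v$ of $AX$. It remains to choose the trees.

## 5 Data Movement Analysis

### 5.1 Data Movement

In the model of [1], any balanced binary trees will do.

**Theorem 1.** *Given a $b$-arrow decomposition of $A$ and $p=\Theta(n/b)$ processors, $AX$ can be computed with communication cost*

$$O\left(\alpha\log p+\beta\left(1+\frac sn\right)\frac{nk}{p}\right).$$

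*If the decomposition is $x$-row-compacting with $x\ge2$, the cost is $O(\alpha\log p+\beta nk/p)$. In particular, (1) holds for such decompositions.*

*Proof.* Let $\rho=1+s/n$. Lemma 1 gives $O(\rho p)$ pieces, and we place $O(\rho)$ of them on each processor. Let $T_v$ be a binary tree of height at most $\log p$, rooted at the owner of $v$, with one node for every other processor that holds a piece needing $v$.

A processor lies in $O(\rho b)$ trees. In each tree it has at most three neighbors, and it exchanges two messages of $k$ words with each of them. Hence the bandwidth cost is $O(\beta\rho bk)$.

A chain of dependent messages descends one tree and then ascends one tree, so its length is at most $2\log p$. Finally, row compaction with $x\ge2$ gives $s\le n$, and thus $\rho\le2$. ∎

### 5.2 Constantly Many Messages

We now choose the trees so that they share their edges. This gives a second proof of (1), which also applies when a processor must send its messages one after another.

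A *buffer* is a set of rows stored on one processor. A *network* starts with the blocks of $X$ as buffers. Every further buffer obtains each of its rows from exactly one earlier buffer. Rows that pass between the same two buffers travel in one message, which is an edge of the network. The *depth* of a buffer is the length of the longest path leading to it.

The buffers containing row $v$ form a tree $T_v$ rooted at the block of $v$. The fold step uses the same edges in reverse, with messages of the same sizes.

**Lemma 2.** *Consider $N$ pieces and a power of two $R\ge\max(t,N)$. There is a network that gives each piece a buffer with the rows it needs. It has bounded degree, depth at most $1+\log R$, and $O(R+N\log R)$ buffers of at most $12b$ rows each.*

*Proof.* Let $w=3b$. For $r=R,R/2,\dots,1$, cut the list of pieces into consecutive groups of $r$, the last possibly smaller. We maintain the following invariant:

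> Each group has $2r$ buffers of at most $4w$ rows, and every row that the group needs lies in exactly one of them.

For $r=R$, take the blocks of $X$, padded with empty buffers.

For $r<R$, a group needs at most $rw$ rows, and these lie in the $4r$ buffers of its parent group. At most $r$ of those buffers hold more than $w$ needed rows. Each of them sends its needed rows to a new buffer of its own. The others send their needed rows, four senders to a receiver, into at most $r$ further new buffers. Padding with empty buffers restores the invariant.

At $r=1$, each piece collects its rows from its two buffers. Every buffer receives at most four messages. It sends at most two, because a group has at most two children. Stage $r$ has $2r\lceil N/r\rceil\le2N+2r$ buffers, and summing over $r$ gives the stated number. ∎

**Theorem 2.** *Let $A$ have a $b$-arrow decomposition, let $p=\Theta(n/b)$, and suppose that $s=O(n/\log p)$. This holds if the decomposition is $x$-row-compacting with $x\geq2$ and $x=\Omega(\log p)$. Then $AX$ can be computed in $O(\log p)$ rounds, with each processor sending and receiving a total of $O(1)$ messages of $O(nk/p)$ words.*

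*Proof.* By Lemma 1, $A-A_0$ consists of $N=O(p/\log p)$ pieces. Serve them by Lemma 2 with $R=O(p)$. For $A_0$, copy $I_0$ along a balanced binary tree of $t$ buffers. The $j$-th piece of $A_0$ takes $I_0$ from the $j$-th of these buffers and its other rows from the blocks $I_j$ and $I_{j+1}$.

The whole network has bounded degree, depth $O(\log p)$, and $O(p)$ buffers of $O(b)$ rows. Leave the blocks with their owners, spread the other buffers evenly, and place each piece with its buffer. Each processor then takes part in $O(1)$ messages of $O(bk)$ words.

Greedily color the messages with $O(1)$ colors so that messages of one color share no processor. For each depth in increasing order, the buffers at that depth send their messages, one color per round. This performs the expand step in $O(\log p)$ rounds, and the reversed schedule performs the fold step. ∎

**Remark (synchronous cost).** A still stricter model charges each round $\alpha$ plus $\beta$ times the size of its longest message. Standard pipelining covers this model too. Let $D=\Theta(\log p)$ bound the depth, and assign the $nk$ positions of $X$ independently and uniformly to $D$ classes. By Chernoff's bound and a union bound, some assignment puts $O(bk/D+\log p)$ entries of each class in each message. In step $\tau$, let the buffers at depth $h$ send class $\tau-h$. There are $O(D)$ steps of $O(1)$ rounds, and the fold step reverses them. Under the hypotheses of Theorem 2, the total is $O(\alpha\log p+\beta(nk/p+\log^2p))$, which is within (1) whenever $\alpha\ge\beta$.

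## 6 Counting Nonzeros Instead of Rows

The proofs above do not depend on this section. Call a decomposition *$x$-entry-compacting* if $\mathrm{nnz}(B_{i+1})\le \mathrm{nnz}(B_i)/x$ for all $i$, where $\mathrm{nnz}$ counts nonzero entries. This is the wording of the definition in [1, Section 4]. Let $d=\max(1,\mathrm{nnz}(B_0)/n)$.

### 6.1 Upper Bound

**Corollary 1.** *For an $x$-entry-compacting $b$-arrow decomposition with $x\ge2$ and $p=\Theta(n/b)$, the product $AX$ can be computed with communication cost*

$$O\left(\alpha\log p+\beta\,(1+\log_xd)\,\frac{nk}{p}\right).$$

*Hence (1) holds if $d\le x^{O(1)}$. If $d=O(x/\log p)$, the conclusion of Theorem 2 holds as well.*

*Proof.* A nonzero makes at most two indices active, so $n_i\le\min(n,2dn/x^i)$. Summing over $i\geq1$ gives both $s\le(3+\log_xd)\,n$ and $s\le2dn/(x-1)$. Apply Theorems 1 and 2. ∎

The construction in [1] partitions the edges of a graph among the $A_i$. Thus $d=O(1)$ for graphs of bounded average degree, including planar graphs and graphs that exclude a fixed minor.

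### 6.2 Lower Bound

The factor $1+\log_xd$ cannot be removed. Call an algorithm *classical* if it forms every product $A_{uv}X_{vc}$ with $A_{uv}\ne0$ and obtains $Y_{uc}$ by adding these products. Each word it transmits is an input entry or a partial sum of one output entry.

**Proposition 1.** *For every sufficiently large integer $L$, some adjacency matrix has an $x$-entry-compacting $b$-arrow decomposition with $p=n/b$, $x\ge\log^2p$, and $\log_xd=\Theta(L)$, such that the following holds. For all $1\le k\le b^2$, every classical algorithm with the layout of Section 2 has bandwidth cost $\Omega(\beta Lnk/p)$.*

*Proof.* Put $x=2^L$, $q_i=x^{2L-i}$ for $0\le i<L$, and $b=q_0$. The vertices are the tuples in $\prod_i\{1,\dots,q_i\}$, and $A_i$ joins the tuples that differ exactly in coordinate $i$. The graph of $A_i$ consists of disjoint cliques of size $q_i\le b$, so listing it clique by clique gives arrow-width at most $b$. As $\mathrm{nnz}(A_i)=n(q_i-1)$, the decomposition is $x$-entry-compacting, with $d=b-1$. Moreover, $\log p\le2L^3$, so $x\ge\log^2p$ for large $L$.

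Give each nonzero of $A_i$ the weight $1/(q_i-1)$. The total weight is $nL$. We claim that $S\times S$ contains weight at most $8|S|$ whenever $1\le|S|\le b^4$.

Let $V$ be uniform in $S$, and let $D_i$ count the vertices of $S$ in the $A_i$-clique of $V$. The chain rule for the entropy $H$ gives

$$\sum_i\mathbb E\log D_i=\sum_iH\big(V_i\mid (V_j)_{j\ne i}\big)\le\sum_iH\big(V_i\mid (V_j)_{j<i}\big)=\log|S|.$$

By concavity of the logarithm on $[1,q_i]$, and since $q_i\ge\sqrt b$, the weight in $S\times S$ is

$$|S|\sum_i\mathbb E\,\frac{D_i-1}{q_i-1}\ \le\ |S|\sum_i\frac{\mathbb E\log D_i}{\log q_i}\ \le\ \frac{2|S|\log|S|}{\log b}\ \le\ 8|S|.$$

This proves the claim.

For a processor $j$ and a column $c$, let $S_{jc}$ consist of all indices $u$ and $v$ in the products $A_{uv}X_{vc}$ that $j$ forms. Some processor satisfies $\sum_c|S_{jc}|\ge Lbk/8$. This is immediate if one of the sets has more than $b^4\ge Lbk$ elements. Otherwise, the claim gives $\sum_j|S_{jc}|\ge nL/8$ for each $c$, and we average over the $n/b$ processors.

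Whenever $v\in S_{jc}$ and $j$ does not own row $v$, processor $j$ must receive $X_{vc}$ or send a partial sum of $Y_{vc}$. It owns $O(b)$ rows, so it communicates at least $(L/8-O(1))\,bk$ words. ∎

For $k=b^2$, the example also satisfies the standing assumptions $k\ll n$ and $\mathrm{nnz}(A)\ll nk$ of [1].

## 7 Conclusion

The communication bound for row-compacting arrow decompositions rests on one fact: the matrix is a sum of $O(p)$ pieces on $O(n/p)$ indices each. Binary trees turn this into latency $O(\alpha\log p)$ and bandwidth $O(\beta nk/p)$. With compaction by $\Omega(\log p)$, repeated halving achieves the same cost with constantly many messages per processor. These results are asymptotic, and we have not compared running times with the implementation in [1].
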